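# Data-Sharing Between Competitors Without Trust: An Approximate Equilibrium with No Mediator and No Verifiable Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Colin-Mourre, Garrido-Lucero and Loiseau (2026) found a Pareto-optimal and strategyproof way for competing firms to share data, the equal-gain contract. It needs a trusted center that enforces the exchange and receives only genuine data. We show that plain conversation reaches almost the same outcome in an approximate equilibrium. Our protocol uses no center, enforcement, money or cryptography. Firms may overstate or hide their data, fabricate or poison it, and quit at any time.

The result holds for any number of firms, including two, in a class of markets that contains Tullock competition. It covers every Bayesian prediction task with i.i.d. data and finitely many possible predictions, provided that the best learning curve is known and concave, and that trained models follow it up to a root-mean-square spread $\sigma$. Fix the market and the set of predictions, and suppose that every firm has at least $n_0$ datapoints and a precision bounded away from zero. Then the expected distance to the equal-gain outcome and the expected gain from any unilateral deviation are $O(\sqrt\sigma+(\log n_0/n_0)^{1/5})$. The main step is that concavity makes short messages nearly worthless, so a firm can prove the quality of its model without giving it away. We also show that an error of order $\sigma$ can be unavoidable, and that in a duopoly our number of rounds is of optimal order for the protection it provides.

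## 1 Introduction

Firms that serve the same clients have much to learn from each other's data, and good reasons to keep it private. Colin-Mourre et al. (2026) resolve this tension for firms that compete on the precision of their models. Their contract $H$ multiplies all precisions by the largest feasible common factor. It is Pareto-optimal, and with a concave learning curve no firm gains by hiding data.

This guarantee requires a great deal of trust. Every firm hands its dataset to a center, the center carries out the exchange, and every submitted datapoint is real. The authors leave over-declaration open. In practice, a firm can pad its dataset with synthetic records, send records designed to damage a rival's model, or take its share and leave. Without a center there is a further obstacle. Under $H$, larger firms trade on better terms, so a firm must prove how much it knows before the exchange. The obvious proof is to disclose what it knows, which is the paradox of Arrow (1962).

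The closest work on untruthful data keeps the center. Dorner et al. (2023) study competitors with equal sample sizes. Their mechanism without payments applies to mean estimation, under restricted attacks and defenses. Chen et al. (2023) allow arbitrary manipulation in normal mean estimation, Clinton et al. (2025) treat general distributions, and Sim et al. (2026) use a validation set hidden from the contributors. These three works concern agents who seek rewards, rather than the failure of their rivals. Several of these guarantees are exact, whereas ours is approximate. Brânzei et al. (2018) model rivalry, but assume a mediator and detectable forgery. Yang and Kandasamy (2026) design protocols for pairwise exchanges of replicable goods among competitors. General methods for removing a mediator (Forges, 1990; Abraham et al., 2006) need more than two players or cryptography, and they do not make the inputs genuine.

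Several ingredients of our protocol are classical. Exchange in small installments goes back to Blum (1983), and appears in models of strategic communication by Stein (2008), Rosenberg et al. (2013) and Hörner and Skrzypacz (2016). Radner (1981) obtained approximate equilibria from statistical tests. We also use Occam's razor (Blumer et al., 1987), the reuse of a holdout set that leaks few bits (Blum and Hardt, 2015), and an early-quitting argument in the style of Cleve (1986). Our contribution is to show that, for a general learning task with small spread, concavity lets these tools replace the center, even when dataset sizes are private.

**Contributions.** We consider firms with i.i.d. data and a known concave precision function, which no learning procedure beats and which some procedure follows closely. Our results are the following.

- In a Tullock duopoly where only delivered data are checked, every Pareto-optimal and individually rational contract can be manipulated by over-declaration (Proposition 1).
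- A short message barely helps a firm that has a large dataset, whatever the sender knows (Theorem 2).
- We give a protocol under which no coalition, starting from its pooled data, improves its precision by a noticeably larger factor than an honest firm does (Theorem 3).
- Honest play is an approximate equilibrium for every vector of sufficiently large endowments, and it approximately realizes $H$ (Theorem 4). In Tullock markets, every profitable unilateral deviation also leads close to $H$ (Proposition 5).
- The error must depend on the spread, and the number of rounds is of optimal order for the guarantee of Theorem 3 in a duopoly (Propositions 6 and 7).

**Outline.** Section 2 gives the model. Section 3 treats over-declaration and short messages. Section 4 presents the protocol and its guarantees, Section 5 the lower bounds, and Section 6 our conclusions. The proofs are in Appendices A to C.

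## 2 Model

Let $\mathrm F=\{1,\dots,m\}$, with $m\ge2$, be the set of firms. Firm $i$ holds $n_i\ge n_0$ datapoints. The bound $n_0$ is public and the endowment $n_i$ is private. We write $n_S:=\sum_{i\in S}n_i$ and $n_{\max}:=n_{\mathrm F}$. All spaces are standard Borel and all maps are measurable.

**Definition 1.** A **task** consists of a space of clients $(x,y)$, a finite set $\mathcal O$ of at least two offers, a score $s(o,y)\in[0,1]$, and a prior on the distribution $\mu$ of clients. Given $\mu$, all datapoints are i.i.d. from $\mu$. A **model** $f$ maps the features $x$ to an offer. Its **precision** is
$$\pi(f):=\mathbb E_{(x,y)\sim\mu}\,s(f(x),y).$$

The precision is a random variable, since it depends on $\mu$ and on the training data. Classification accuracy and top-$k$ accuracy are special cases.

**Definition 2.** A continuous, strictly increasing and concave $P:\mathbb R_+\to[0,1]$ is a **precision function with spread $\sigma$** if there is a learning procedure $A$ such that, for every integer $N\ge n_0/2$:

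1. every randomized procedure that turns $N$ datapoints into a model $f$ satisfies $\mathbb E\,\pi(f)\le P(N)$;
2. the model $f$ that $A$ trains on $N$ datapoints satisfies $\mathbb E(\pi(f)-P(N))^2\le\sigma^2$.

We assume that the firms know such $P$ and $A$, and that $P(n_0)\ge p_0>0$.

Condition 1 formalizes the premise of Colin-Mourre et al. (2026) that firms already use the best learning method. Their model also identifies a firm's precision with $P(N)$, and Condition 2 relaxes this identification. The spread also absorbs small departures of the true curve from concavity.

As an example, take $d\geq 2$ equally frequent client types. Each type accepts a single offer, drawn independently and uniformly, and a datapoint reveals that offer. Then
$$P(N)=1-(1-1/|\mathcal O|)(1-1/d)^N.$$
The events that memorization serves two different types correctly are negatively correlated, so we can take $\sigma=1/(2\sqrt d)$. When endowments are proportional to $d$, the gain from sharing stays bounded away from zero, while our error terms vanish as $d$ grows.

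**Definition 3.** A **market** is a family of profit functions $u_i:[0,1]^m\to[0,1]$ of the firms' precisions, with a constant $L$, such that:

1. $u_i$ is nondecreasing in $p_i$ and nonincreasing in $p_j$ for $j\ne i$;
2. $u_i(\lambda\mathbf p)\ge u_i(\mathbf p)$ whenever $\lambda\ge1$ and $\lambda\mathbf p\in[0,1]^m$;
3. $|u_i(\mathbf p')-u_i(\mathbf p)|\le L\|\mathbf p'-\mathbf p\|_\infty$ for all $\mathbf p\in[p_0,1]^m$ and $\mathbf p'\in[0,1]^m$.

Colin-Mourre et al. (2026) study the **Tullock market**
$$u_i(\mathbf p)=\frac{p_i^{r+1}}{\sum_{j}p_j^r+P_\varnothing},\qquad r>0,\quad P_\varnothing\ge0,$$
with $u_i(\mathbf 0)=0$. It satisfies the first two conditions directly. It satisfies the third because it is bounded, and smooth on $[p_0/2,1]^m$. Firms that care only about their market share are covered too.

**Definition 4.** The **equal-gain outcome** is the vector $\mathbf p^H$ given by
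$$p^H_i:=\lambda^*P(n_i),\qquad \lambda^*:=\frac{P(n_{\max})}{P(\max_jn_j)}.$$

These are the precisions produced by $H$. In Tullock markets, $H$ is Pareto-optimal among deterministic contracts (Colin-Mourre et al., 2026, Theorem 4).

### 2.1 Data-sharing protocols

The firms talk for finitely many rounds. In each round they can send private messages and make public announcements. Each firm $i$ then deploys a model, of precision $\pi_i$, and its payoff is $\mathbb E\,u_i(\boldsymbol\pi)$.

**Definition 5.** A **strategy** chooses a firm's messages and final model as arbitrary randomized functions of its data and of what it has observed. A **protocol** recommends a strategy to each firm. A firm that follows it is **honest**.

Nothing certifies a message and nothing obliges a firm to speak. We let deviating firms know all endowments, and let them read the messages addressed to them in a round before sending their own. A deviating coalition may pool its data and its observations.

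## 3 Over-declaration and the value of short messages

We first show that checking the delivered data is not enough. Consider the deterministic Tullock duopoly of Colin-Mourre et al. (2026), where data are divisible and cannot be forged. A contract maps the declarations to the amounts $(h_1,h_2)$ that the firms receive. It is *individually rational* if, under truthful declarations, no firm is worse off than without sharing.

**Proposition 1.** *Under any Pareto-optimal and individually rational contract, a firm can over-declare so as to receive all of its rival's data while delivering an arbitrarily small amount. For any positive endowments, such a deviation is strictly profitable.*

A firm must therefore give evidence about data that it will never deliver. We will have it predict the outcomes of a few of its rivals' clients. The danger is that a rival may choose its questions so as to extract the firm's model. The next result rules this out.

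Call a *reader* any procedure that reads datapoints $Z_1,Z_2,\dots$ one at a time, decides when to stop, and outputs a model. We require that it read at least $n_0$ points and at most some fixed finite number.

**Theorem 2.** *Let $0<\varepsilon\le1/2$ and let $P$ have spread $\sigma\le\varepsilon^2$. Let $\mathcal W$ be a finite set with*
$$\ln(2|\mathcal W|/\varepsilon^2)\le\varepsilon^3n_0/2.\tag{1}$$
*For each $w\in\mathcal W$, let a reader output $f_w$ after reading $N_w$ points. The readers use the same stream and may share random coins. Then*
$$\mathbb E\max_{w\in\mathcal W}\big(\pi(f_w)-P(N_w)\big)_+\le8\varepsilon .$$

Think of $w$ as a message. Since the maximum is inside the expectation, the sender may know $\mu$ and all the data. The reason behind the theorem is that a receiver with some extra datapoints could try every message and keep the best one. A message is thus worth no more than those datapoints, and by concavity they are worth little.

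## 4 Equal-gain data-sharing without trust

Fix $\varepsilon>0$, and set $k:=\lceil\varepsilon^{-2}\ln(2/\varepsilon)\rceil$ and $R:=\lceil1/\varepsilon\rceil$. Each firm $j$ sets aside $m$ blocks of $k$ datapoints: a *validation block*, and one *exam block* for each rival. Its other $n_j-mk$ points form its *training list*, on which it trains a model $f_j^0$ using $A$.

Any missing or malformed message is replaced by a fixed default of the prescribed form. Calls to stop are public and end the exchange for everyone.

> **The equal-gain protocol.**
>
> 1. **Declarations.** Each firm $i$ announces its endowment, an integer $\hat n_i\ge n_0$. For $t=0,\dots,R$, everyone computes
> $$\hat\lambda=\frac{P(\sum_j\hat n_j)}{P(\max_j\hat n_j)},\qquad \lambda_t=1+\frac tR(\hat\lambda-1),$$
> $$h_i(t)=P^{-1}\big(\lambda_tP(\hat n_i)\big)-\hat n_i,\qquad q_i(t)=\frac{h_i(t)}{\sum_{j\ne i}\hat n_j}.$$
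> 2. **Exams.** For $i=1,\dots,m$ in turn, every rival privately sends firm $i$ the features of the block reserved for it. Firm $i$ privately returns the offers made by $f_i^0$. After the last exam, a firm calls a stop if some rival $i$ scored below $P(\hat n_i)-3\varepsilon$ on average on its block.
> 3. **Installments.** For $t=1,\dots,R$, each firm $j$ privately sends points to each rival $i$, so that $i$ has the first $\lfloor q_i(t)(\hat n_j-mk)\rfloor$ points of $j$'s training list. Firm $i$ uses $A$ to train $f_i^t$ on its own list and all the points received. It *accepts* $f_i^t$ if the average score on its validation block is at least $\lambda_tP(\hat n_i)-3\varepsilon$. Otherwise it calls a stop.
> 4. **Deployment.** Each firm $i$ deploys the last model it accepted, or $f_i^0$ if there is none.

Since $\lambda_tP(\hat n_i)\le P(\sum_j\hat n_j)$, each $q_i(t)$ lies in $[0,1]$. The protocol takes at most $2m+2R+2$ rounds and does not depend on the market. The exams are held in turn so that a firm cannot relay its questions to a better-informed rival.

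No firm ever tries to decide whether a datapoint is genuine. It checks only that its rivals predict as well as they claim, and that its own model improves on schedule.

For the rest of this section we assume
$$0<\varepsilon\le\frac1m,\qquad \sigma\le\varepsilon^2,\qquad n_0\ge6m^2\ln|\mathcal O|\;\varepsilon^{-5}\ln\frac2\varepsilon,\tag{2}$$
and we set $\eta:=40m\varepsilon/p_0$.

**Theorem 3.** *Under (2), the equal-gain protocol has the following properties for all endowments $n_i\ge n_0$.*

1. *If all firms are honest, then $\mathbb E\|\boldsymbol\pi-\mathbf p^H\|_\infty\le\eta$.*
2. *Suppose that a nonempty coalition $S\ne\mathrm F$ behaves arbitrarily and the other firms are honest. There are random variables $\Lambda\ge1$ and $e\ge0$, with $\mathbb E\,e\le\eta$, such that*
$$\pi_j\ge\Lambda P(n_j)-e\quad(j\notin S),\qquad\quad \pi_i\le\Lambda P(n_S)+e\quad(i\in S).$$
*Moreover, $\Lambda P(n_j)\le1$ for $j\notin S$. If $|S|=1$, one can take $\Lambda\le\lambda^*$.*

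A deviating firm can thus lower the common factor $\Lambda$. Up to the error $e$, it can neither push its own factor above $\lambda^*$ nor leave an honest rival behind.

### 4.1 Incentives

In every market of Definition 3, all firms weakly prefer a larger common factor. This gives our main result.

**Theorem 4.** *Under (2), the following hold in every market and for all endowments $n_i\ge n_0$.*

1. *If all firms are honest, each firm $i$ has an expected profit within $L\eta$ of $u_i(\mathbf p^H)$.*
2. *If the other firms are honest, no strategy raises a firm's expected profit by more than $2L\eta$.*
3. *Whatever the other firms do, an honest firm $j$ has expected profit at least $u_j(\mathbf p^0)-L\eta$, where $p^0_j=P(n_j)$ and $p^0_i=P(n_{\max}-n_j)$ for $i\ne j$.*

For fixed $m$, $|\mathcal O|$ and $p_0$, the best choice of $\varepsilon$ gives
$$\eta=O\Big(\sqrt\sigma+(\log n_0/n_0)^{1/5}\Big).$$

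Part 2 covers any combination of under-declaring, over-declaring, fabricating, poisoning, selecting which points to send, quitting, and retraining on hidden data. It needs no beliefs about the rivals' endowments. It is an equilibrium statement, and dominance cannot be expected here: against a single rival who gives everything unconditionally, it is best to send nothing.

In Part 3, $\mathbf p^0$ is the outcome in which firm $j$ stays out and its rivals pool their data. In a duopoly, an honest firm therefore loses at most $L\eta$ relative to no sharing, even against a malicious rival.

One might fear that a firm which optimizes exactly would gain little and yet change the outcome a lot. In Tullock markets this does not happen.

**Proposition 5.** *Assume (2) and a Tullock market. Suppose that all firms but $i$ are honest, and that firm $i$ uses a strategy at least as profitable as honesty. Then $\mathbb E\|\boldsymbol\pi-\mathbf p^H\|_\infty\le C\eta$, where $C$ depends only on $m$, $r$, $P_\varnothing$ and $p_0$.*

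In a duopoly, it is thus enough that one firm adopts the protocol and the other maximizes its profit.

## 5 Lower bounds

When the spread is large, a firm may know that its data were lucky and that it has nothing left to learn. No protocol can then induce it to share.

**Proposition 6.** *For every $n\ge1$ and $0<\sigma\le1/2$, there is a task, with a precision function of spread $\sigma$, that has the following property. Consider the Tullock duopoly with $r=1$, $P_\varnothing=0$ and $n_1=n_2=n$. Take any protocol, even one with a trusted center, in which firms may stay silent. If honest play gives $\mathbb E\,\pi_2\ge P(2n)-\beta$, then firm 1 has a deviation that gains at least $\sigma/64-\beta$.*

The protection given by Theorem 3 also requires many rounds.

**Proposition 7.** *Take any task with a precision function $P$, and two firms with $n$ datapoints each. Suppose that a $K$-round protocol without a center ensures $\mathbb E\,\pi_i\le\mathbb E\,\pi_j+\beta$ whenever firm $j$ is honest. Then honest play gives $\mathbb E\,\pi_i\le P(n)+K\beta$ for both firms.*

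By Theorem 3, our protocol meets this hypothesis with $\beta=2\eta$. For fixed $p_0$ it uses $O(1/\beta)$ rounds. This order is optimal when $P(2n)-P(n)$ is bounded away from zero.

## 6 Conclusions

The equal-gain contract was designed for a trusted pool of genuine data. We have shown that large firms can approximately reach it by talking to each other, for any task with a known concave precision function of small spread. Concavity plays two roles. It makes hiding data unprofitable, as was known, and it lets a firm demonstrate its knowledge at almost no cost.

Our results have **limitations**. The equilibrium is approximate, and we do not claim sequential rationality after unlikely histories. The error is additive, so the guarantee matters only when the gains from sharing exceed it. Condition (2) asks for very large datasets, and we do not claim that the exponents $1/2$ and $1/5$ are optimal. Finally, we rely on a common client distribution and a known best learning curve. A firm with a secret, better learning method falls outside the model.

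## References

Abraham, I., Dolev, D., Gonen, R., and Halpern, J. (2006). Distributed computing meets game theory. *PODC*.

Arrow, K. (1962). Economic welfare and the allocation of resources for invention. In *The Rate and Direction of Inventive Activity*.

Blum, A. and Hardt, M. (2015). The Ladder: a reliable leaderboard for machine learning competitions. *ICML*.

Blum, M. (1983). How to exchange (secret) keys. *ACM Transactions on Computer Systems*.

Blumer, A., Ehrenfeucht, A., Haussler, D., and Warmuth, M. (1987). Occam's razor. *Information Processing Letters*.

Brânzei, S., Orlandi, C., and Yang, G. (2018). Sharing information with competitors. arXiv:1809.10637.

Chen, Y., Zhu, X., and Kandasamy, K. (2023). Mechanism design for collaborative normal mean estimation. *NeurIPS*.

Cleve, R. (1986). Limits on the security of coin flips when half the processors are faulty. *STOC*.

Clinton, A., Zeng, T., Chen, Y., Zhu, X., and Kandasamy, K. (2025). A Cramér–von Mises approach to incentivizing truthful data sharing. *NeurIPS*.

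Colin-Mourre, M., Garrido-Lucero, F., and Loiseau, P. (2026). Pareto-optimal and strategyproof data-sharing between competitors. arXiv:2611.26108.

Dorner, F., Konstantinov, N., Pashaliev, G., and Vechev, M. (2023). Incentivizing honesty among competitors in collaborative learning and optimization. *NeurIPS*.

Forges, F. (1990). Universal mechanisms. *Econometrica*.

Hörner, J. and Skrzypacz, A. (2016). Selling information. *Journal of Political Economy*.

Radner, R. (1981). Monitoring cooperative agreements in a repeated principal-agent relationship. *Econometrica*.

Rosenberg, D., Solan, E., and Vieille, N. (2013). Strategic information exchange. *Games and Economic Behavior*.

Sim, R., Fan, J., Tian, X., Xu, X., Jaillet, P., and Low, B. (2026). Incentivizing truthfulness and collaborative fairness in Bayesian learning. arXiv:2605.11889.

Stein, J. (2008). Conversations among competitors. *American Economic Review*.

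Yang, S. and Kandasamy, K. (2026). Pairwise exchanges of freely replicable goods with negative externalities. arXiv:2603.12403.

## A Proofs of Section 3

We use two consequences of concavity throughout. Since $P$ takes values in $[0,1]$, we have $P(a+h)-P(a)\le h/a$ for $a>0$ and $h\ge0$. Hence
$$P(a+h)\le P(a)+\varepsilon\qquad\text{for } a\ge n_0/2,\quad 0\le h\le\varepsilon n_0/2.\tag{3}$$
Also, for $0<a\le b$ and $h\ge0$,
$$P(b+h)-P(b)\le P(a+h)-P(a),\qquad \frac{P(b+h)}{P(b)}\le\frac{P(a+h)}{P(a)}.\tag{4}$$
The second inequality follows from the first and from $P(b)\ge P(a)$. It also underlies the strategyproofness proof of Colin-Mourre et al. (2026).

We also use Hoeffding's inequality: an average of $v$ independent variables in $[0,1]$ differs from its mean by more than $\varepsilon$ with probability at most $2\exp(-2v\varepsilon^2)$.

**Proof of Proposition 1.** Fix $n_2$, let the declaration $\hat n_1$ tend to infinity, and write $P_\infty:=\sup P$. Individual rationality at the profile $(\hat n_1,n_2)$ gives
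$$u_1\big(P_\infty,P(n_2+h_2)\big)\ge u_1\big(P(\hat n_1),P(n_2)\big)\longrightarrow u_1\big(P_\infty,P(n_2)\big).$$
The left side is strictly decreasing in $h_2$, so $h_2\to0$. In a Pareto-optimal contract some firm receives all the data (Colin-Mourre et al., 2026, Theorem 2). Thus $h_1=n_2$ for large $\hat n_1$.

A firm with any true endowment $n_1>0$ can deliver this small $h_2$, and its profit tends to that of the pair $(h_1,h_2)=(n_2,0)$. It strictly prefers this pair to every other feasible pair. The truthful pair is not $(n_2,0)$, since that would make firm 2 worse off than without sharing. ∎

**Proof of Theorem 2.** Set $v:=\lceil\ln(2|\mathcal W|/\varepsilon^2)/(2\varepsilon^2)\rceil$. By (1), $\varepsilon n_0\ge4$ and $v\le\varepsilon n_0/4+1\le\varepsilon n_0/2$.

Fix an integer $M\ge n_0$. Call $f_w$ a candidate if $N_w\le M$. The candidates can be computed from $Z_1,\dots,Z_M$ and the coins. Let $Y_M$ be their largest precision, or $0$ if there are none, and let $\bar P:=P(M+v)$.

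Consider the following procedure on $M+v$ points. It scores all candidates on the last $v$ points. If the best average score is at least $\bar P+\varepsilon$, it outputs that candidate. Otherwise it outputs $g:=A(Z_1,\dots,Z_{M+v})$. Let $f$ be its output.

By Hoeffding's inequality, with probability at least $1-\varepsilon^2$ every candidate's average score is within $\varepsilon$ of its precision. On this event there are two cases.

- If a candidate is output, then $\pi(f)\ge\max(\bar P,\,Y_M-2\varepsilon)$.
- If $g$ is output, then $Y_M\le\bar P+2\varepsilon$.

In both cases,
$$\pi(f)\ge\bar P+(Y_M-\bar P-2\varepsilon)_+-|\pi(g)-\bar P|.$$
The right side never exceeds $1$, so the complementary event costs at most $\varepsilon^2$ in expectation. Definition 2 gives $\mathbb E\,\pi(f)\le\bar P$ and $\mathbb E|\pi(g)-\bar P|\le\sigma$. By (3), $\bar P\le P(M)+\varepsilon$. Therefore
$$\mathbb E\big(Y_M-P(M)-3\varepsilon\big)_+\le\sigma+\varepsilon^2\le2\varepsilon^2.\tag{5}$$

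Now group the finitely many possible values $N$ of the $N_w$ according to $\lfloor P(N)/\varepsilon\rfloor$. Let $\mathcal M$ contain the largest member of each group, so that $|\mathcal M|\le2/\varepsilon$. For each $w$, some $M\in\mathcal M$ satisfies $N_w\le M$ and $P(M)\le P(N_w)+\varepsilon$. Hence
$$\max_w\big(\pi(f_w)-P(N_w)\big)_+\le4\varepsilon+\sum_{M\in\mathcal M}\big(Y_M-P(M)-3\varepsilon\big)_+ .$$
Taking expectations and using (5) gives the bound $8\varepsilon$. ∎

## B Proofs of Section 4

Assume (2). We have
$$\varepsilon^{-2}\le k\le2\varepsilon^{-2}\ln(2/\varepsilon),\qquad R\le2/\varepsilon,\qquad 2m^2k\le\varepsilon n_0/2.$$
In particular, (3) applies to shifts of $2m^2k$ points. We use two probability bounds repeatedly.

- **(a)** Suppose that a model is independent, given $\mu$, of a block of $k$ points. By Hoeffding's inequality, its average score on the block is within $\varepsilon$ of its precision, except with probability at most $\varepsilon^2$.
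- **(b)** By Chebyshev's inequality, the model that $A$ trains on $N\ge n_0/2$ genuine points has precision within $\varepsilon$ of $P(N)$, except with probability at most $\sigma^2/\varepsilon^2\le\varepsilon^2$.

For the next three lemmas, fix the endowments, a nonempty coalition $S\ne\mathrm F$ and its strategy. Let $\tau$ be the last installment that the honest firms carry out, with $\tau=0$ if there is none. Stops are public, so $\tau$ is the same for all honest firms. Note that $\lambda_\tau\le\hat\lambda\le1/p_0$, and that $\hat\lambda P(n_j)\le1$ for every honest $j$.

**Lemma 8.** *The variable $e_1:=\max_{j\notin S}(\lambda_\tau P(n_j)-\pi_j)_+$ satisfies $\mathbb E\,e_1\le6m\varepsilon$.*

*Proof.* Fix an honest firm $j$. Consider an auxiliary run, with the same data and coins, in which $j$ accepts every model without validating it. Given $\mu$, the models of this run are independent of $j$'s validation block. The real run coincides with it until $j$ first rejects a model, and then ends. So every model that $j$ really validates is one of at most $R$ auxiliary models.

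By (a), (b) and (3), except with probability $(R+1)\varepsilon^2\le3\varepsilon$, all of $j$'s validation scores are accurate within $\varepsilon$ and $\pi(f_j^0)\ge P(n_j)-2\varepsilon$.

Firm $j$ accepted its model in every installment before $\tau$. It therefore deploys $f_j^t$ for some $t\ge\tau-1$. On the event above, $\pi_j\ge\lambda_tP(n_j)-4\varepsilon$. One installment changes $\lambda_tP(n_j)$ by at most $1/R\le\varepsilon$, so $\pi_j\ge\lambda_\tau P(n_j)-5\varepsilon$. Since $e_1\le1$, we get $\mathbb E\,e_1\le5\varepsilon+3m\varepsilon\le6m\varepsilon$. ∎

**Lemma 9.** *Let $h:=\max_{i\in S}h_i(\tau)$. There are random variables $N\le\min(n_{\max},\,n_S+h+m^2k)$ and $e_2\ge0$, with $\mathbb E\,e_2\le8\varepsilon$, such that $\pi_i\le P(N)+e_2$ for all $i\in S$.*

*Proof.* For $q\in[0,1]$, let $T(q)$ consist of the first $\lfloor q(n_j-mk)\rfloor$ positions in the training list of each honest firm $j$. These sets of positions are deterministic and nested.

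Form a stream as follows. It starts with the coalition's data and the honest exam blocks reserved for its members. It continues with the honest training points, ordered so that every $T(q)$ is an initial segment of them. It ends with fresh independent points.

Let a *transcript* $w$ specify the honest firms' answers to the coalition's exams, the time at which each honest firm calls a stop (if it does), and one member of $S$. The set $\mathcal W$ of transcripts has size at most $m(R+2)^m|\mathcal O|^{m^2k}$. Hence
$$\ln(2|\mathcal W|/\varepsilon^2)\le m^2k\ln|\mathcal O|+(2m+3)\ln(2/\varepsilon)\le3m^2\ln|\mathcal O|\;\varepsilon^{-2}\ln(2/\varepsilon),$$
and (1) follows from (2).

For each $w$, define a reader that simulates the coalition. The honest declarations are constants. The reader takes the honest answers and stops from $w$. It takes the coalition's data, the exam features and the installments from the stream, reading only as far as the simulation requires. It outputs the model deployed by the specified member.

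For a true transcript, this simulation reproduces the real run. It reads the coalition's data, at most $m^2k$ exam points, and $T(q)$ with $q=\max_{i\in S}q_i(\tau)$. Since $|T(q)|\le q\sum_{j\notin S}n_j\le h$, the number $N$ of points read obeys the stated bounds. Theorem 2 completes the proof. ∎

**Lemma 10.** *Let $\delta:=\max_{i\in S}(P(\hat n_i)-P(n_S))_+$ if $\tau\ge1$, and $\delta:=0$ otherwise. Then $\mathbb E\,\delta\le13m\varepsilon$.*

*Proof.* Fix $i\in S$ and one honest examiner, whose block for $i$ is $(x_l,y_l)_{l\le k}$. Firm $i$ sees all the questions before answering, so its answers need not come from a single model. We first convert them into one.

The answers $o_1,\dots,o_k$ are a function of $x_1,\dots,x_k$ and of the following information $I$: the coalition's data and coins, the other exam blocks reserved for its members, and the honest answers it received in earlier exams. Given $\mu$, the block is independent of $I$, because it has not been used before.

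Let $f$ be the model that $A$ trains on the coalition's $n_S$ points. Let $\bar s$ and $\bar s_f$ be the average scores on the block of the answers and of $f$. Define
$$d_l:=s(o_l,y_l)-s(f(x_l),y_l)\in[-1,1],\qquad D:=\sum_ld_l=k(\bar s-\bar s_f).$$

We build a model $f'$ from $I$ and $k-1$ fresh labeled points. Draw $l$ uniformly from $\{1,\dots,k\}$ and $U$ uniformly from $[0,\sqrt k]$. On input $x$, the model places $x$ in position $l$ and the fresh points in the other positions, and computes the coalition's answers. It then computes $D-d_l$, which does not involve $y_l$. It outputs $o_l$ if $D-d_l>U$, and $f(x)$ otherwise.

This model is computed from at most $n_S+m^2k$ points and a transcript in the set $\mathcal W$ of Lemma 9. Theorem 2 and (3) give
$$\mathbb E\,\pi(f')\le P(n_S)+9\varepsilon.\tag{6}$$

A new client, the fresh points and $I$ have the same joint law as the real block and $I$. With $\varphi(z):=\Pr(U<z)$, it follows that
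$$\mathbb E\,\pi(f')=\mathbb E\,\pi(f)+\mathbb E\,\frac1k\sum_ld_l\,\varphi(D-d_l).$$
The function $\varphi$ is $k^{-1/2}$-Lipschitz, and $z\varphi(z)\ge z_+-\sqrt k$ for all $z$. Therefore
$$\frac1k\sum_ld_l\,\varphi(D-d_l)\ge\frac{D\varphi(D)}k-\frac1{\sqrt k}\ge(\bar s-\bar s_f)_+-2\varepsilon .$$
Together with (6) and $\mathbb E\,\pi(f)\ge P(n_S)-\sigma$, this gives $\mathbb E(\bar s-\bar s_f)_+\le11\varepsilon+\sigma$. We also have $\mathbb E|\bar s_f-P(n_S)|\le1/(2\sqrt k)+\sigma$. Since $\sigma\le\varepsilon/2$,
$$\mathbb E\big(\bar s-P(n_S)\big)_+\le13\varepsilon .$$

If $\tau\ge1$, every member passed its exam, so $P(\hat n_i)\le\bar s+3\varepsilon$. Summing over at most $m-1$ members gives $\mathbb E\,\delta\le3\varepsilon+13(m-1)\varepsilon\le13m\varepsilon$. ∎

**Proof of Theorem 3.**

*Part 1.* Consider the honest run in which nobody stops. The model $f_i^t$ is trained on distinct genuine points, whose number lies between $n_i+h_i(t)-2m^2k$ and $n_i+h_i(t)$. Apply (b) to each firm's $R+1$ models, and (a) to its $R$ validations and $m-1$ exams. The total failure probability is at most $m(2R+m)\varepsilon^2\le5m\varepsilon$.

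Outside this event, (3) gives $|\pi(f_i^t)-\lambda_tP(n_i)|\le2\varepsilon$ for all $i$ and $t$, and every check is passed. The real run then reaches $\lambda_R=\lambda^*$. Hence $\mathbb E\|\boldsymbol\pi-\mathbf p^H\|_\infty\le2\varepsilon+5m\varepsilon\le\eta$.

*Part 2.* Let $i\in S$ attain $h=h_i(\tau)$, so that $P(\hat n_i+h)=\lambda_\tau P(\hat n_i)$. We claim that
$$P(n_S+h)\le\lambda_\tau P(n_S)+\delta/p_0.\tag{7}$$
If $\tau=0$, then $h=0$ and the claim is clear. If $\hat n_i\le n_S$, it follows from the second inequality in (4). In the remaining case,
$$P(n_S+h)\le P(\hat n_i+h)\le\lambda_\tau\big(P(n_S)+\delta\big),$$
and $\lambda_\tau\le1/p_0$ gives (7).

Set $e:=e_1+e_2+\varepsilon+2\delta/p_0$. By Lemmas 8 to 10,
$$\mathbb E\,e\le6m\varepsilon+9\varepsilon+26m\varepsilon/p_0\le\eta.$$
Lemma 9, (3) and (7) give, for every $i\in S$,
$$\pi_i\le\lambda_\tau P(n_S)+\delta/p_0+\varepsilon+e_2.\tag{8}$$
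With Lemma 8, this proves the statement for $\Lambda=\lambda_\tau$.

Finally, let $S=\{i\}$ and take $\Lambda=\min(\lambda_\tau,\lambda^*)$. Only the bound on $\pi_i$ needs checking, and only when $\lambda_\tau>\lambda^*$, which forces $\tau\ge1$. If firm $i$ has the largest endowment, Lemma 9 gives
$$\pi_i\le P(n_{\max})+e_2=\lambda^*P(n_i)+e_2.$$
Otherwise an honest firm $j$ has the largest endowment. We have $P(\sum_l\hat n_l)\le P(n_{\max})+\delta$, by monotonicity if $\hat n_i\le n_i$ and by the first inequality in (4) if not. Hence
$$\lambda_\tau\le\hat\lambda\le\frac{P(n_{\max})+\delta}{P(n_j)}\le\lambda^*+\frac\delta{p_0},$$
and (8) gives $\pi_i\le\lambda^*P(n_i)+e$. ∎

**Proof of Theorem 4.** Part 1 follows from Part 1 of Theorem 3 and the Lipschitz condition.

For Part 2, apply Theorem 3 with $S=\{i\}$ and $\Lambda\le\lambda^*$. Let $\mathbf p:=(\Lambda P(n_l))_{l\in\mathrm F}\in[p_0,1]^m$. Define $\mathbf p'$ by $p_i'=\max(\pi_i,p_i)$ and $p_j'=\min(\pi_j,p_j)$ for $j\ne i$. Then $\|\mathbf p'-\mathbf p\|_\infty\le e$, and Definition 3 gives
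$$u_i(\boldsymbol\pi)\le u_i(\mathbf p')\le u_i(\mathbf p)+Le\le u_i(\mathbf p^H)+Le .$$
Take expectations and compare with Part 1.

For Part 3, apply Theorem 3 with $S=\mathrm F\setminus\{j\}$. Precisions never exceed $1$, so its inequalities remain true when $\Lambda$ is replaced by $\Lambda':=\min(\Lambda,1/P(n_S))$. Now $\Lambda'\mathbf p^0\in[p_0,1]^m$. The same argument with the inequalities reversed gives
$$u_j(\boldsymbol\pi)\ge u_j(\Lambda'\mathbf p^0)-Le\ge u_j(\mathbf p^0)-Le.\qquad∎$$

**Proof of Proposition 5.** Take $\mathbf p$ and $e$ as in the proof of Part 2 of Theorem 4. All constants below are positive and depend only on $m$, $r$, $P_\varnothing$ and $p_0$. We claim that
$$u_i(\boldsymbol\pi)\le u_i(\mathbf p)-c_1\|\boldsymbol\pi-\mathbf p\|_\infty+C_1e.\tag{9}$$

If $e\ge p_0/2$, this holds for $C_1$ large enough. Otherwise $\pi_j\ge p_0/2$ for all $j\ne i$. Replacing $\pi_i$ by $\max(\pi_i,p_0/2)$ does not lower $u_i$ and at most halves the distance to $\mathbf p$. We may therefore work in $[p_0/2,1]^m$.

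On this cube, $\partial_iu_i$ and all the $-\partial_ju_i$ lie in some interval $[c_0,C_0]$. Move from $\mathbf p$ to $\boldsymbol\pi$ one coordinate at a time. A move of size $z$ against firm $i$ changes its profit by at most $-c_0z$. A move in its favor has size $z\le e$, so it changes the profit by at most $C_0z\le(C_0+c_0)e-c_0z$. Summing proves (9).

In a Tullock market, $u_i(\mathbf p^H)\ge(\lambda^*/\Lambda)\,u_i(\mathbf p)$. Also $\|\mathbf p^H-\mathbf p\|_\infty\le\lambda^*/\Lambda-1$ and $u_i(\mathbf p)\ge p_0^{r+1}/(m+P_\varnothing)$. With (9) and the triangle inequality, we obtain
$$u_i(\boldsymbol\pi)\le u_i(\mathbf p^H)-c_2\|\boldsymbol\pi-\mathbf p^H\|_\infty+C_1e .$$
By assumption and Theorem 4, the left side has expectation at least $u_i(\mathbf p^H)-L\eta$. Hence $\mathbb E\|\boldsymbol\pi-\mathbf p^H\|_\infty\le(L+C_1)\eta/c_2$. ∎

## C Proofs of Section 5

**Proof of Proposition 6.** Let $a:=\sigma/2$ and $\bar p:=1/2+a$. The offers are $\pm1$, and the features are uniform on $\{1,\dots,2n\}$. Draw a function $g:\{1,\dots,2n\}\to\{\pm1\}$ uniformly at random. A client accepts exactly one offer, which is $g(x)$ with probability $\bar p$, and its outcome records that offer. Independently, with probability $\rho:=1-2^{-1/n}$, the outcome also displays all of $g$. We call such a datapoint a *key*.

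Every model has precision in $[\bar p-2a,\bar p]$. If $N$ datapoints contain no key, then $g$ remains uniform on the unseen features. Conditionally on having no key, any model built from these points thus satisfies
$$\mathbb E(\bar p-\pi)\ge a\Big(1-\frac1{2n}\Big)^N.\tag{10}$$
It follows that $P(N):=\bar p-a(1-\rho)^N(1-\frac1{2n})^N$ is a precision function with spread $2a=\sigma$.

Let $E$ be the event that firm 1 holds a key. Under honest play, (10) shows that the event that neither firm holds a key contributes at least $\bar p-P(2n)$ to $\mathbb E(\bar p-\pi_2)$. Therefore
$$\mathbb E[(\bar p-\pi_2)\mathbf 1_E]\le\beta.$$

Let firm 1 deviate only on $E$, by staying silent and deploying $g$. On $E$, firm 2's model then depends only on its own data and on random coins. Call its precision $\pi_2'$. With probability $1/4$, firm 1 holds a key and firm 2 does not. By (10) and $(1-\frac1{2n})^n\ge1/2$,
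$$\mathbb E[(\bar p-\pi_2')\mathbf 1_E]\ge a/8.$$

For $p\le\bar p$, the derivative of $p\mapsto u_1(\bar p,p)$ lies in $[-1,-1/4]$. Also $u_1(\pi_1,\pi_2)\le u_1(\bar p,\pi_2)$. The deviation therefore gains at least
$$\mathbb E\Big[\Big(\tfrac14(\bar p-\pi_2')-(\bar p-\pi_2)\Big)\mathbf 1_E\Big]\ge\frac a{32}-\beta=\frac\sigma{64}-\beta.\qquad∎$$

**Proof of Proposition 7.** Let $V_i(t)$ be the supremum of the expected precision over all ways of building a model from firm $i$'s information after $t$ rounds of honest play. Definition 2 gives $V_i(0)\le P(n)$.

Let firm $i$ be honest for $t-1$ rounds and silent afterwards. It still receives firm $j$'s message of round $t$, so it can come arbitrarily close to $V_i(t)$. Firm $j$ learns nothing after round $t-1$, so its expected precision is at most $V_j(t-1)$. The hypothesis gives
$$V_i(t)\le V_j(t-1)+\beta$$
for both orderings of the firms. By induction, $V_i(K)\le P(n)+K\beta$. ∎
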